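\documentclass[]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
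\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cp}[1]{\llbracket #1\rrbracket}
\newcommand{\JJ}{\mathfrak{J}}
\newcommand{\Jr}{\mathfrak{J}_{red}}
\newcommand{\Jc}{\mathfrak{J}_{cvx}}
\newcommand{\KR}{{\rm KR}}

\title{A Convex Relaxation of Canonical Polyadic Approximation\\
That Is Exact near Random Tensors of Rank up to $(2-\varepsilon)n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kindermann and Navasca wrote the least-squares functional of the canonical polyadic (CP)
decomposition as a weighted distance to a Khatri-Rao range and derived computable bounds on
its infimum. Their lower bound is zero once the rank $R$ reaches the size of the slices. We
construct a randomized convex functional whose minimum is a lower bound for every real
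third-order tensor and is given by a semidefinite program of polynomial size. Near a rank-$R$
tensor whose factors satisfy a quantitative nondegeneracy condition, the bound is exact with
high probability: the best rank-$R$ approximation exists, is unique, and minimizes the convex
functional. For fixed $\varepsilon,\delta>0$ and large $n$, this applies to $n\times n\times n$
tensors with Gaussian factors of column norm about one, for all $R\le(2-\varepsilon)n$. The
noise may then be any tensor of Frobenius norm at most $n^{-\delta}/2$, or Gaussian noise of
Frobenius norm of order $n^{1/2-\delta}$.
\end{abstract}

\section{Introduction}

The canonical polyadic (CP) format, which goes back to Hitchcock \cite{Hit}, represents a tensor
in $\R^{I\times J\times K}$ as
\[ \cp{\bA,\bB,\bC}=\sum_{r=1}^R \ba_r\circ\mb b_r\circ\mb c_r , \]
where the vectors are the columns of the factor matrices $\bA,\bB,\bC$. A measured tensor $\cT$
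is fitted in this format by minimizing
\begin{equation}\label{ls}
\JJ(\bA,\bB,\bC)=\tfrac12\|\cT-\cp{\bA,\bB,\bC}\|_F^2 .
\end{equation}
This problem is NP-hard \cite{HL}, and it may have no solution \cite{SL}. Even when an iterative
method finds a good fit, it does not show that no better one exists. That requires a lower bound
valid for all factor matrices, including diverging ones.

Kindermann and Navasca \cite{KN} obtained such a bound from the reduced functional
$\Jr(\bB,\bC)=\min_{\bA}\JJ(\bA,\bB,\bC)$. Let $\lambda_i$ be the squared singular values of the
mode-1 unfolding of $\cT$, let $\bar\bV_i\in\R^{J\times K}$ be its matricized right singular
vectors, and let $\KR(\bB,\bC)$ be the span of the matrices $\mb b_r\mb c_r^T$, called the
Khatri-Rao range. Their Theorem~3.14 and Corollary~4.1 state that
\begin{equation}\label{kn}
\Jr(\bB,\bC)=\frac12\sum_i\lambda_i\,{\rm dist}\big(\bar\bV_i,\KR(\bB,\bC)\big)^2
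\ \ge\ \frac12\sum_i\lambda_i\sum_{k>R}\sigma_k(\bar\bV_i)^2 .
\end{equation}
Their Centroid Projection algorithm supplies an upper bound. The two bounds do not meet in
general, even without noise, and the lower one vanishes for every $\cT$ if $R\ge\min\{J,K\}$.

Later work has addressed several parts of the problem. Evert and De Lathauwer \cite{ED} computed
Frobenius balls in which a best approximation exists, for $R\le\min\{J,K\}$. Cifuentes, Agarwal,
Parrilo and Thomas \cite{CAPT} showed that a semidefinite relaxation is exact near tensors of
rank one. Hu, Sun and Toh \cite{HST} gave an optimality certificate for symmetric tensors of
higher rank and verified it theoretically for orthogonally decomposable tensors. The relative
error algorithms of Song, Woodruff and Zhong \cite{SWZ} apply to all tensors, but they either
increase the rank or take time exponential in $R$. For ranks larger than the dimensions, Kothari,
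Moitra and Wein \cite{KMW} decompose generic noiseless $n\times n\times n$ tensors of rank up to
$(2-\varepsilon)n$. Ma, Shi and Steurer \cite{MSS} approximately recover random components at
still higher ranks. Neither of these two results determines the minimum of \eqref{ls} for noisy data.

In this paper, we replace the inequality in \eqref{kn} by a convex lower bound that is attained
under explicit hypotheses. We define a strongly convex functional $\Jc$ on tensors, depending on
some random matrices, such that $\min\Jc\le\inf\Jr$ for every $\cT$. Our main result,
Theorem~\ref{main}, concerns $\cT=\cp{\bA,\bB,\bC}+\cE$, where the factors are admissible in the
sense of Definition~\ref{adm}. It assumes that two unfoldings of $\cE$ are small in the spectral
norm and that the tangential part of $\cE$ is small in the Frobenius norm. Then, with high probability,
\[ \min_{\bB,\bC}\Jr(\bB,\bC)=\min_{\cX}\Jc(\cX), \]
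and the minimizer on the right is the unique best rank-$R$ approximation of $\cT$. No condition
is imposed on the competing factor matrices.

Theorem~\ref{random} verifies the hypotheses for $n\times n\times n$ tensors with Gaussian factors
and $R\le(2-\varepsilon)n$. If the rank-one terms have norm about one, independent Gaussian noise of
Frobenius norm of order $n^{1/2-\delta}$ is allowed, for any fixed $\delta>0$ and large $n$. To our
knowledge, no relaxation of polynomial size was previously known to be exact for noisy tensors of
rank larger than all three dimensions. The constants depend heavily on $\varepsilon$ and $\delta$,
and we make no claim of practical efficiency.

The construction combines two known tools. One is the Koszul flattening of Strassen \cite{Str} and
of Landsberg and Ottaviani \cite{LO}, which also underlies \cite{KMW}. The other is the convex
envelope of the low-rank matrix approximation problem \cite{LaOl,GRG}. Most of our work goes into
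showing that the rank conditions on these flattenings control the distance to the tangent space of
the CP model in a nuclear norm.

\section{Preliminaries}

Vectors and matrices are set in bold, and tensors in calligraphic or Greek capitals. We write
$\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and
$\|\cdot\|_*$ for the nuclear norm. A tensor $\cX\in\R^{I\times J\times K}$ has slices
$\mb X_i\in\R^{J\times K}$. We put $\cX(\bg)=\sum_ig_i\mb X_i$ for $\bg\in\R^I$. For
$\bG\in\R^{m\times I}$, the slices of $\bG\bullet\cX\in\R^{m\times J\times K}$ are the matrices
$\cX(\bg)$, where $\bg$ runs through the rows of $\bG$. The larger of the spectral norms of the
mode-2 and mode-3 unfoldings is
\[ \|\cX\|_\circ=\max\Big\{\Big\|\sum_i\mb X_i\mb X_i^T\Big\|,\
\Big\|\sum_i\mb X_i^T\mb X_i\Big\|\Big\}^{1/2}\le\|\cX\|_F . \]
The closure of the set of tensors of rank at most $R$ is denoted by $\Sigma_R$.

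\begin{definition}
Given $(\bA,\bB,\bC)$, the tensors
\[ d(\dot\bA,\dot\bB,\dot\bC)=\cp{\dot\bA,\bB,\bC}+\cp{\bA,\dot\bB,\bC}+\cp{\bA,\bB,\dot\bC} \]
are called tangent, and $\Pi$ is the orthogonal projector onto them. A tensor $\cE$ with
$\Pi\cE=0$ is called normal.
\end{definition}

The residual at a critical point of $\JJ$ is normal. If $\cE$ is normal, then every $\cE(\bg)$ is
orthogonal to $\KR(\bB,\bC)$.

Let $\Lambda^q$ be the $q$-th exterior power of $\R^m$, with its usual inner product. An
\emph{array of degree $e$} is a matrix with entries in $\Lambda^e$. Arrays are multiplied like
matrices, using the wedge product on the entries. Real matrices are arrays of degree $0$. A tensor
in $\R^{m\times J\times K}$ is the $J\times K$ array of degree $1$ formed by its mode-1 fibers.

\begin{definition}[Koszul flattening]
For a $J\times K$ array $\cF$ of degree $e$, the linear map
$\bK_q(\cF):(\Lambda^q)^K\to(\Lambda^{q+e})^J$ is left multiplication by $\cF$.
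\end{definition}

The map $\cF\mapsto\bK_q(\cF)$ is injective if $q+e\le m$. For $\ba\ne0$, the map
$\by\mapsto\ba\wedge\by$ on $\Lambda^q$ has $d_q=\binom{m-1}{q}$ nonzero singular values, all equal
to $\|\ba\|$. Hence, for $\cX\in\R^{m\times J\times K}$,
\begin{equation}\label{kos}
\sum_{q=0}^{m-1}\|\bK_q(\cX)\|_F^2=2^{m-1}\|\cX\|_F^2,\qquad
{\rm rank}\,\bK_q(\cX)\le Rd_q\quad\mbox{if }\cX\in\Sigma_R .
\end{equation}

We use the following standard facts, in which $\bg$ is a standard Gaussian vector and $c$ is an
absolute constant.
\begin{enumerate}
\item[(F1)] A standard Gaussian $k\times l$ matrix has norm at most $\sqrt k+\sqrt l+t$ with
probability at least $1-e^{-t^2/2}$ \cite{DS}.
\item[(F2)] $\mathbb E\|\cX(\bg)\|^2\le c\log(J+K)\,\|\cX\|_\circ^2$ \cite{Tro}.
\item[(F3)] If $f$ is a seminorm and $\mathbb P(f(\bg)\le t)\ge3/4$, then
$\mathbb Ef(\bg)^2\le ct^2$ \cite{Fer}.
\item[(F4)] For $\bg\in\R^k$ and $u>0$, we have $\mathbb P(\|\bg\|\le u\sqrt k)\le(\sqrt e\,u)^k$.
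\item[(F5)] A subset of the unit ball of a $k$-dimensional normed space contains a $t$-net of at
most $(1+2/t)^k$ points.
\end{enumerate}

\section{The least squares functional and its convex relaxation}

We penalize the rank of a matrix $\bY$ by
\[ \psi_k(\bY)=\sup_{\bZ}\Big\{\sum_{i>k}\sigma_i(\bZ)^2-\|\bZ-\bY\|_F^2\Big\}. \]
This is the penalty behind the convex envelopes in \cite{LaOl,GRG}. We include proofs of the
properties we need.

\begin{lemma}\label{pen}
(a) $\psi_k\ge0$, and $\psi_k(\bY)=0$ if ${\rm rank}\,\bY\le k$.

(b) The function $\psi_k(\bY)+\|\bY\|_F^2$ is convex and equals
\[ \min\Big\{{\rm Tr}\,\bS:\ \begin{pmatrix}\bP&\bY\\ \bY^T&\bS\end{pmatrix}\succeq0,\
\bP\preceq\mb I,\ {\rm Tr}\,\bP\le k\Big\}. \]

(c) Let $\bY$ have rank $k$, and let $\bP$ and $\mb Q$ be the orthogonal projectors onto the
kernels of $\bY^T$ and $\bY$. Then, for every $\mb H$,
\[ \psi_k(\bY+\mb H)\ge2\sigma_k(\bY)\|\bP\mb H\mb Q\|_*-\|\mb H\|_F^2 . \]
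\end{lemma}
\begin{proof}
For (a), take $\bZ=\bY$ to get nonnegativity, and use the Eckart-Young theorem for the second claim.

The function in (b) is $\sup_{\bZ}\{2\langle\bZ,\bY\rangle-\sum_{i\le k}\sigma_i(\bZ)^2\}$, which is
convex. The last sum is the maximum of ${\rm Tr}\,\bZ^T\bP\bZ$ over $0\preceq\bP\preceq\mb I$ with
${\rm Tr}\,\bP\le k$. By the minimax theorem, the function is the minimum of
${\rm Tr}\,\bY^T\bP^\dagger\bY$ over those $\bP$ in this set whose range contains that of $\bY$.
A Schur complement gives the stated formula.

For (c), take $\bZ=\bY+\mb W$ with $\mb W=\bP\mb W\mb Q$ and $\|\mb W\|\le\sigma_k(\bY)$. Then
$\sum_{i>k}\sigma_i(\bZ)^2=\|\mb W\|_F^2$, so
$\psi_k(\bY+\mb H)\ge2\langle\mb W,\mb H\rangle-\|\mb H\|_F^2$. Now maximize over $\mb W$.
\end{proof}

Fix an integer $m\ge10$. Draw independent standard Gaussian matrices
$\bG_1,\dots,\bG_N\in\R^{m\times I}$, independently of $\cT$, and define
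\begin{equation}\label{cvx}
\Jc(\cX)=\frac12\|\cT-\cX\|_F^2+\frac w2\sum_{\ell=1}^N\sum_{q=0}^{m-1}
\psi_{Rd_q}\big(\bK_q(\bG_\ell\bullet\cX)\big),\qquad
w=\frac{2^{-m}}{\|\sum_\ell\bG_\ell^T\bG_\ell\|}.
\end{equation}
By \eqref{kos}, this weight satisfies
\begin{equation}\label{weight}
w\sum_{\ell,q}\|\bK_q(\bG_\ell\bullet\cX)\|_F^2\le\tfrac12\|\cX\|_F^2 .
\end{equation}

\begin{proposition}\label{lower}
For every $\cT$, the functional $\Jc$ is strongly convex and equals $\frac12\|\cT-\cX\|_F^2$ on
$\Sigma_R$. In particular, $\min\Jc\le\inf\Jr$. For fixed $m$, minimizing $\Jc$ is a semidefinite
program of size polynomial in $I,J,K,N$.
\end{proposition}
\begin{proof}
Add $\|\bK_q(\bG_\ell\bullet\cX)\|_F^2$ to each penalty, and subtract the same total from the first
term. The penalties become convex and semidefinite representable by Lemma~\ref{pen}(b). The first
term becomes a quadratic with Hessian at least $\frac12\mb I$, by \eqref{weight}. The original
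penalties vanish on $\Sigma_R$ by \eqref{kos} and Lemma~\ref{pen}(a).
\end{proof}

\subsection{Analysis of the Koszul flattenings}\label{sec:alg}

To use Lemma~\ref{pen}(c), we have to understand the term $\|\bP\mb H\mb Q\|_*$. In this subsection
the tensors have only $m$ slices, and $m\ge9$ is allowed. Thus $\bA\in\R^{m\times R}$. Let $\cD$ be
the diagonal array with entries $\ba_1,\dots,\ba_R$, so that
\[ \cX=\cp{\bA,\bB,\bC}=\bB\cD\bC^T . \]
We denote an array and the operator of left multiplication by it by the same letter. The adjoint
operator of $\cD$ is $\cD^*$. We have $\cD^2=0$ and $\cD\cD^*+\cD^*\cD={\rm diag}(\|\ba_r\|^2)$.

\begin{definition}\label{reg}
Let $\Gamma\ge2$. The triple $(\bA,\bB,\bC)$ is $\Gamma$-regular if
\begin{equation}\label{R1}
\|\bB\|,\|\bC\|\le\Gamma,\qquad \Gamma^{-1}\le\|\ba_r\|\le\Gamma,\qquad
\|\ba_r\wedge\ba_s\|\ge\Gamma^{-1}\quad(r\ne s),
\end{equation}
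and if, for all $q$ with $|q-m/2|\le3$ and all $\by\in(\Lambda^q)^R$,
\begin{equation}\label{R2}
\|\cD\by\|^2+\|\bB\by\|^2\ge\Gamma^{-2}\|\by\|^2,\qquad
\|\cD^*\by\|^2+\|\bC\by\|^2\ge\Gamma^{-2}\|\by\|^2 .
\end{equation}
\end{definition}

Condition \eqref{R2} asks $\bB$ and $\bC$ to be injective only on the kernels of $\cD$ and $\cD^*$.
These have about half the full dimension, which is why $R$ can be almost $2\min\{J,K\}$.

For the rest of this subsection the triple is $\Gamma$-regular and $p=\lfloor m/2\rfloor$. By
\eqref{R2}, on $(\Lambda^q)^R$ with $p\le q\le p+3$ there are identities
\begin{equation}\label{inv}
\beta_0\cD+\beta\bB=\mb I,\qquad \cD\gamma_0+\bC^T\gamma=\mb I,
\end{equation}
with operators $\beta_0,\beta,\gamma_0,\gamma$ of norm at most $\Gamma$. They give
$\beta\bK_q(\cX)\gamma=\bK_q(\cD)$ for $p\le q\le p+2$, and hence
\begin{equation}\label{sing}
{\rm rank}\,\bK_q(\cX)=Rd_q,\qquad \sigma_{Rd_q}(\bK_q(\cX))\ge\Gamma^{-3}\qquad(p\le q\le p+2).
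\end{equation}
Let $\bP_q$ and $\mb Q_q$ be the orthogonal projectors onto the kernels of $\bK_q(\cX)^T$ and
$\bK_q(\cX)$, and put
\begin{equation}\label{nu}
\nu(\Delta)=\sum_{q=p}^{p+2}\|\bP_q\bK_q(\Delta)\mb Q_q\|_* .
\end{equation}
This seminorm vanishes on tangent tensors $\Delta$, because $\bK_q(\Delta)$ is then the velocity of
a curve of matrices of rank at most $Rd_q$ through $\bK_q(\cX)$. We shall prove a quantitative converse.

We need some conventions for the estimates. Put $\bar n=\max\{I,J,K,R,3\}$. Throughout the paper,
\[ a\lesssim b\quad\mbox{means}\quad a\le c_m(\Gamma\log\bar n)^{c_0}\,b, \]
where $c_m$ depends only on $m$ and \emph{$c_0$ is an absolute constant}.

The objects below are block matrices whose blocks lie in a space depending only on $m$. A block is
a form, a linear map between exterior powers, or such a map depending polynomially, with degree at
most two, on a variable $\bx\in\R^m$. Expanding the blocks in the standard basis gives a bounded
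number of real coefficient matrices. The \emph{size} of the object is the sum of their nuclear
norms. For an operator independent of $\bx$, this is its nuclear norm up to factors depending on
$m$. Given an error level $t$, we write $\Theta\approx\Theta'$ if $\Theta-\Theta'$ has size
$\lesssim t$. The relation $\approx$ is preserved by
\begin{itemize}
\item multiplication on either side by an operator of spectral norm $\lesssim1$;
\item passing to the diagonal blocks;
\item applying to each block a linear map of norm $\lesssim1$ that depends only on the row index,
or only on the column index.
\end{itemize}
The last operation multiplies the coefficient matrices by diagonal matrices and adds them. In
particular, $\cF\approx0$ is equivalent to $\bK_q(\cF)\approx0$ for an array of degree $e\le m-q$.
These statements, and the next two lemmas, also hold if size is defined with Frobenius norms.

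\begin{lemma}\label{rules}
(a) Let $\Theta$ be defined on $(\Lambda^q)^R$, where $p\le q\le p+3$. If $\Theta\cD\approx0$ and
$\Theta\bC^T\approx0$, then $\Theta\approx0$.

(b) If an array $\cF$ satisfies $\cF\cD\approx0$, then $\cF\approx\cF'\cD$ for an array $\cF'$ of
one degree less. Likewise, $\cD\cF\approx0$ implies $\cF\approx\cD\cF'$. If $\cF$ is diagonal, so is
$\cF'$. If $\cF$ has degree $0$, the conclusion is $\cF\approx0$.

(c) The relation $\approx$ between $R\times R$ arrays is preserved by deleting the diagonal and
dividing each remaining entry $(r,s)$ by $\|\ba_r\wedge\ba_s\|^2$.
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{inv}.

For (b), let $\iota_s$ be the adjoint of $\mb f\mapsto\mb f\wedge\ba_s$, divided by $\|\ba_s\|^2$.
Then $\|\iota_s\|\le\Gamma$ and $\mb f=(\iota_s\mb f)\wedge\ba_s+\iota_s(\mb f\wedge\ba_s)$. Apply
this identity in column $s$. The second statement is proved in the same way on the rows.

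For (c), let $\tau_{rs}$ be the cosine of the angle between $\ba_r$ and $\ba_s$. For $r\ne s$ we have
$\tau_{rs}^2\le1-\Gamma^{-6}$ and
\[ \|\ba_r\wedge\ba_s\|^{-2}=\|\ba_r\|^{-2}\|\ba_s\|^{-2}\sum_{k\ge0}\tau_{rs}^{2k}. \]
Entrywise multiplication by a matrix $(\langle\mb u_r,\mb v_s\rangle)_{rs}$ has norm at most
$\max_r\|\mb u_r\|\max_s\|\mb v_s\|$, for both the nuclear and the Frobenius norm. The matrix
$(\tau_{rs}^{2k})$ is a Gram matrix of unit vectors. After its diagonal is deleted, it therefore acts
with norm at most $2$. It also acts with norm at most $\sqrt R(1-\Gamma^{-6})^k$, which bounds the
lengths of its rows. The smaller of these two bounds sums over $k$ to $O(\Gamma^6\log\bar n)$.
\end{proof}

The next lemma recognizes arrays among general operators. Let $\rho$ be right multiplication by the
variable $\bx$, that is, $\rho\by=\by\wedge\bx$. Then $\rho^2=0$, and $\rho$ commutes with left
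multiplication by any array. Consider a family of operators $\Theta_q$ acting on columns of
$q$-forms, each raising the degree by $e$. Define
\[ (\partial\Theta)_q=\begin{cases}
\rho\Theta_q-\Theta_{q+1}\rho&\mbox{if $\Theta$ is independent of $\bx$,}\\
\rho\Theta_q+\Theta_{q+1}\rho&\mbox{if $\Theta$ is linear in $\bx$.}\end{cases} \]
Then $\partial\partial=0$. Moreover, $\partial$ annihilates arrays, commutes with multiplication by
arrays on either side, and preserves $\approx$.

\begin{lemma}\label{lift}
Let $q\ge1$, $e\ge1$ and $q+e<m$, and suppose that $(\partial\Theta)_q\approx0$.

(a) If $\Theta$ is independent of $\bx$, then $\Theta_q\approx\bK_q(\cF)$ for an array $\cF$ of degree $e$.

(b) If $\Theta$ is linear in $\bx$, then $\Theta_q\approx(\partial\Xi)_q$ for operators
$\Xi_q,\Xi_{q+1}$ that are independent of $\bx$ and raise the degree by $e-1$.
\end{lemma}
\begin{proof}
We first treat a single block with $(\partial\Theta)_q=0$, by the usual comparison argument for free
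resolutions. Over the polynomials in $\bx$, the Koszul complex $(\Lambda^j,\rho)$ is exact at
$\Lambda^j$ for $j<m$, and its transpose is exact at $\Lambda^j$ for $j>0$ \cite[Chapter~17]{Eis}.

In both cases $\rho\Theta_q\rho=0$. By exactness, there is an operator $\Theta_{q-1}$, of the same
degree in $\bx$ as $\Theta_q$, with $(\partial\Theta)_{q-1}=0$. Repeating this step, we extend the
family down to $\Theta_0$.

In case (a), it follows that
$\Theta_q(\bx_1\wedge\dots\wedge\bx_q)=\Theta_0(1)\wedge\bx_1\wedge\dots\wedge\bx_q$, as required.

In case (b), put $\Xi_0=0$ and $\Xi_1\bx=-\Theta_0(1)$, so that $\Theta_0=(\partial\Xi)_0$. Suppose
that $1\le j\le q$ and $\Theta_{j-1}=(\partial\Xi)_{j-1}$. Then
\[ (\Theta_j-\rho\Xi_j)\rho=-\rho(\Theta_{j-1}+\Xi_j\rho)=-\rho^2\Xi_{j-1}=0 . \]
Exactness of the transposed complex gives a constant $\Xi_{j+1}$ with
$\Theta_j-\rho\Xi_j=-\Xi_{j+1}\rho$. This completes the induction.

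Now let the block be arbitrary. The component of $\Theta_q$ orthogonal to all operators of the
asserted form is a linear function of $(\Theta_q,\Theta_{q+1})$. We have shown that it vanishes when
$(\partial\Theta)_q=0$. It is therefore a linear function of $(\partial\Theta)_q$, and this function
depends only on $m,q,e$. Applying it to every block proves the lemma.
\end{proof}

\begin{proposition}\label{near}
For every $\Delta\in\R^{m\times J\times K}$ there is a tangent tensor whose difference from $\Delta$
has size $\lesssim\nu(\Delta)$.
\end{proposition}
\begin{proof}
We work at the error level $\nu(\Delta)$. The matrix $\bK_q(\Delta)-\bP_q\bK_q(\Delta)\mb Q_q$ is the
sum of a left multiple and a right multiple of $\bK_q(\cX)=\bB\cD\bC^T$. Hence, for $q=p,p+1,p+2$,
there are operators $\bU_q,\bV_q$ with
\begin{equation}\label{split}
\bK_q(\Delta)\approx\bU_q\bC^T+\bB\bV_q,\qquad \bU_q\cD=0,\qquad\cD\bV_q=0 .
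\end{equation}
We shall replace these operators by arrays.

Applying $\partial$ gives $(\partial\bU)\bC^T+\bB\,\partial\bV\approx0$ in degrees $p$ and $p+1$. In
these degrees put $\Theta=\beta\,\partial\bU$. Since $\cD\,\partial\bV=0$, \eqref{inv} gives
$\beta\bB\,\partial\bV=\partial\bV$. Thus
\[ \Theta\cD=0,\qquad\Theta\bC^T\approx-\partial\bV . \]
Each of the operators $\cD\Theta$, $\bB\Theta-\partial\bU$ and $\partial\Theta$ now becomes $0$ when
multiplied on the right by $\cD$, and becomes $\approx0$ when multiplied on the right by $\bC^T$. By
Lemma~\ref{rules}(a), in degree $p$,
\[ \cD\Theta\approx0,\qquad\bB\Theta\approx\partial\bU,\qquad\partial\Theta\approx0 . \]
Lemma~\ref{lift}(b) provides $\Xi_p,\Xi_{p+1}$ with $\Theta_p\approx(\partial\Xi)_p$.

It follows that $\partial$ approximately annihilates $\bU-\bB\Xi$, $\bV+\Xi\bC^T$ and $\cD\Xi$ in
degree $p$, and $\Xi\cD$ in degree $p-1$. By Lemma~\ref{lift}(a), there are arrays $\cY,\cZ$ of
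degree $1$ and $\Omega,\Omega'$ of degree $2$ such that
\[ \bU_p-\bB\Xi_p\approx\bK_p(\cY),\quad \bV_p+\Xi_p\bC^T\approx\bK_p(\cZ),\quad
\Xi_p\cD\approx\bK_{p-1}(\Omega),\quad \cD\Xi_p\approx\bK_p(\Omega'). \]
Together with \eqref{split} and $\cD^2=0$, these give the following relations between arrays:
\begin{gather*}
\Delta\approx\cY\bC^T+\bB\cZ,\qquad \cY\cD\approx-\bB\Omega,\qquad\cD\cZ\approx\Omega'\bC^T,\\
\Omega\cD\approx0,\qquad\cD\Omega'\approx0,\qquad\cD\Omega\approx\Omega'\cD .
\end{gather*}
By Lemma~\ref{rules}(b), $\Omega\approx\cF_1\cD$ and $\Omega'\approx\cD\cF_2$ for arrays of degree
$1$. Then $(\cY+\bB\cF_1)\cD\approx0$ and $\cD(\cZ-\cF_2\bC^T)\approx0$. The same lemma gives real
matrices $\dot\bB,\dot\bC$ with $\cY+\bB\cF_1\approx\dot\bB\cD$ and
$\cZ-\cF_2\bC^T\approx\cD\dot\bC^T$. With $\cF=\cF_2-\cF_1$ we obtain
\[ \Delta\approx\dot\bB\cD\bC^T+\bB\cD\dot\bC^T+\bB\cF\bC^T,\qquad\cD\cF\cD\approx0 . \]

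The first two terms are tangent. For the third, note that the entries of $\cD\cF\cD$ are
$\ba_r\wedge\mb f_{rs}\wedge\ba_s$. For $r\neq s$, contraction with $\ba_r$ and with $\ba_s$ turns this
entry, up to a fixed sign, into $\|\ba_r\wedge\ba_s\|^2\mb f_{rs}^\perp$. Here $\mb f_{rs}^\perp$ is
the component of $\mb f_{rs}$ orthogonal to $\ba_r$ and $\ba_s$. By Lemma~\ref{rules}(c), the
off-diagonal array $(\mb f_{rs}^\perp)$ is $\approx0$. Thus
$\cF\approx\dot\cD+\mb M_1\cD+\cD\mb M_2$ for a diagonal array $\dot\cD$ and real matrices
$\mb M_1,\mb M_2$. The tensor $\bB(\dot\cD+\mb M_1\cD+\cD\mb M_2)\bC^T$ is tangent.
\end{proof}

We also need to know that a tangent tensor determines its parameters, up to the scaling of columns.

\begin{proposition}\label{unique}
Measure size with either nuclear or Frobenius norms. If $d(\dot\bA,\dot\bB,\dot\bC)\approx0$, then
there are real diagonal matrices $\bS_1,\bS_2$ with
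\[ \dot\bB\approx\bB\bS_1,\qquad\dot\bC\approx\bC\bS_2,\qquad
{\rm diag}(\ba_r\wedge\dot\ba_r)\approx0 . \]
\end{proposition}
\begin{proof}
Let $\dot\cD={\rm diag}(\dot\ba_r)$ and $\cZ=\cD\dot\bC^T+\dot\cD\bC^T$. The hypothesis reads
$\dot\bB\cD\bC^T+\bB\cZ\approx0$. The operator $\mb H={\rm diag}(\|\ba_r\|^{-2})\cD^*$ satisfies
$\cD\mb H+\mb H\cD=\mb I$. Since $\dot\cD\cD=-\cD\dot\cD$, in degrees $p$ and $p+1$ we have
\[ \cZ=\bV+\dot\cD\mb H\cD\bC^T,\qquad\bV:=\cD(\dot\bC^T-\dot\cD\mb H\bC^T). \]
With $\bU=(\dot\bB+\bB\dot\cD\mb H)\cD$, the hypothesis becomes $\bU\bC^T+\bB\bV\approx0$.
Multiplication by $\beta$ gives $\bV\approx-\beta\bU\bC^T$. Hence $\Theta=\dot\cD\mb H\cD-\beta\bU$
satisfies $\Theta\cD=0$ and $\Theta\bC^T\approx\cZ$.

Since $\partial\cZ=0$, Lemma~\ref{rules}(a) gives $(\partial\Theta)_p\approx0$. By
Lemma~\ref{lift}(a), there is an array $\cF$ of degree $1$ with $\cF\cD\approx0$ and
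$\cF\bC^T\approx\cZ$. The arrays $\dot\bB\cD+\bB\cF$ and $\cD(\cF-\dot\cD)$ both become $\approx0$
when multiplied on the right by $\cD$ or by $\bC^T$. Therefore
\[ \dot\bB\cD\approx-\bB\cF,\qquad\cD\cF\approx\cD\dot\cD . \]

By Lemma~\ref{rules}(b), $\cF\approx\mb M\cD$ for a real matrix $\mb M$. The array $\cD\mb M\cD$ has
entries $m_{rs}\,\ba_r\wedge\ba_s$, so its diagonal is zero, whereas $\cD\dot\cD$ is diagonal.
Consequently both arrays are $\approx0$. This proves the third assertion and gives
$\dot\cD\approx\cD\bS'$ with $\bS'$ diagonal. Contraction with $\ba_r$ and $\ba_s$, followed by
Lemma~\ref{rules}(c), shows that $\mb M\approx\bS$, where $\bS$ is the diagonal part of $\mb M$.
We conclude that
\[ (\dot\bB+\bB\bS)\cD\approx0,\qquad\cD\big(\dot\bC^T-(\bS-\bS')\bC^T\big)\approx0 . \]
Lemma~\ref{rules}(b) in degree $0$ finishes the proof.
\end{proof}

\subsection{Passage to the full tensor}

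We return to $\bA\in\R^{I\times R}$ and $m\ge10$.

\begin{definition}\label{adm}
A matrix $\bG\in\R^{m\times I}$ is good if both $(\bG\bA,\bB,\bC)$ and $(\bG'\bA,\bB,\bC)$ are
$\Gamma$-regular. Here $\bG'$ consists of the first $m-1$ rows of $\bG$, and Definition~\ref{reg} is
applied to it with $m-1$ in place of $m$. The triple $(\bA,\bB,\bC)$ is $(\Gamma,\alpha)$-admissible
if $\|\ba_r\|\le\Gamma$ for all $r$ and a standard Gaussian $\bG$ is good with probability at least
$1-\alpha$.
\end{definition}

For good $\bG$, let $\nu_{\bG}(\Delta)$ be the seminorm \eqref{nu} of $\bG\bullet\Delta$ at the triple
$(\bG\bA,\bB,\bC)$. For all other $\bG$, put $\nu_{\bG}=0$. We compare these seminorms with
\[ |\Delta|=\sup\{\langle\cE,\Delta\rangle:\ \cE\mbox{ normal},\ \|\cE\|_\circ\le1\}
\ \ge\ \|\Delta-\Pi\Delta\|_F . \]
All of them vanish on tangent tensors. The comparison passes through the Khatri-Rao range.

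\begin{lemma}\label{glue}
If $\mathbb P(\bG\mbox{ is good and }\nu_{\bG}(\Delta)\le t)\ge3/4$, then $|\Delta|\lesssim t$.
\end{lemma}
\begin{proof}
By Fubini's theorem we can fix $\bG'$ so that the set $W$ of last rows $\bg$ for which the event
occurs has Gaussian measure at least $3/4$. We work at the error level $t$. For $\bg\in W$,
Proposition~\ref{near} gives parameters such that
\begin{equation}\label{local}
\bG\bullet\Delta\approx\cp{\dot\bA_{\bg},\bB,\bC}+\cp{\bG\bA,\dot\bB_{\bg},\bC}
+\cp{\bG\bA,\bB,\dot\bC_{\bg}} .
\end{equation}
Fix $\mb h\in W$. The first $m-1$ slices on the left do not depend on $\bg$. Subtract the relations
for $\bg$ and $\mb h$ on these slices and apply Proposition~\ref{unique} to $(\bG'\bA,\bB,\bC)$.
This gives
\[ \dot\bB_{\bg}-\dot\bB_{\mb h}\approx\bB\bS_1,\qquad
\dot\bC_{\bg}-\dot\bC_{\mb h}\approx\bC\bS_2 \]
with diagonal matrices depending on $\bg$.

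Put $\Delta'=\Delta-d(0,\dot\bB_{\mb h},\dot\bC_{\mb h})$, and let $f(\bg)$ be the nuclear norm
distance from $\Delta'(\bg)$ to $\KR(\bB,\bC)$. For $\bg\in W$ we have
$|\langle\bg,\ba_r\rangle|\le\Gamma$, so the last slice of \eqref{local} shows that
$f(\bg)\lesssim t$. As $f$ is a seminorm, (F3) gives $(\mathbb Ef^2)^{1/2}\lesssim t$.

If $\cE$ is normal, then $\cE(\bg)$ is orthogonal to $\KR(\bB,\bC)$. By the Cauchy-Schwarz inequality
and (F2),
\[ \langle\cE,\Delta\rangle=\langle\cE,\Delta'\rangle=\mathbb E\langle\cE(\bg),\Delta'(\bg)\rangle
\le\mathbb E\big[\|\cE(\bg)\|\,f(\bg)\big]\lesssim t\,\|\cE\|_\circ .\qedhere \]
\end{proof}

The passage to a finite sample is a small-ball argument in the spirit of \cite{Men}.

\begin{lemma}\label{sample}
Let the triple be $(\Gamma,1/10)$-admissible, and let $N\ge c_mIJK\log(\bar n\Gamma)$ with $c_m$
sufficiently large. With probability at least $1-2e^{-IJK}$,
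\[ |\Delta|\lesssim w\sum_{\ell=1}^N\nu_{\bG_\ell}(\Delta)\qquad\mbox{for all }\Delta . \]
\end{lemma}
\begin{proof}
It suffices to consider normal $\Delta$. Put $\bar\nu=N^{-1}\sum_\ell\nu_{\bG_\ell}$. By (F1),
$\|\sum_\ell\bG_\ell^T\bG_\ell\|\le4mN$ except with probability $e^{-IJK}$. On this event
$w\ge2^{-m}/(4mN)$. The matrices in \eqref{nu} have rank at most $2^mJ$, so on the same event
\[ \bar\nu(\Delta)\le L_1\|\Delta\|_F\le L_1|\Delta|, \]
where $L_1/\sqrt J$ depends only on $m$.

Let $L\lesssim1$ be the factor in Lemma~\ref{glue}, and put $t=1/(2L)$. If $|\Delta|=1$, that lemma implies
\[ \mathbb P(\nu_{\bG}(\Delta)>t)\ge\tfrac9{10}-\tfrac34=0.15 . \]
By Hoeffding's inequality, $\bar\nu(\Delta)\ge t/10$ except with probability $e^{-N/200}$. By (F5),
the set of normal tensors with $|\Delta|=1$ has a $t/(20L_1)$-net, in the norm $|\cdot|$, of at most
$(1+40L_1/t)^{IJK}$ points. For our choice of $N$, the estimate holds at all these points except with
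probability $e^{-IJK}$. On the intersection of the two events, $\bar\nu(\Delta)\ge t|\Delta|/20$ for
all normal $\Delta$.
\end{proof}

\section{Exact bounds on $\Jr$ and optimal solutions}

We first show that the relaxation is exact at an admissible critical point with a small residual.
We then construct such a point.

\begin{proposition}\label{post}
Let $\cX=\cp{\bA,\bB,\bC}$ with a $(\Gamma,1/10)$-admissible triple, and let $N$ be as in
Lemma~\ref{sample}. There is a number $\mu>0$ with $1/\mu\lesssim1$ and the following property.
If $\cT=\cX+\cE$ with $\cE$ normal and $\|\cE\|_\circ\le\mu$, then, with probability at least $1-2e^{-IJK}$,
\begin{equation}\label{growth}
\Jc(\cX+\Delta)\ge\tfrac12\|\cE\|_F^2+\tfrac14\|\Delta\|_F^2\qquad\mbox{for all }\Delta .
\end{equation}
Moreover, every such $\cE$ satisfies
\begin{equation}\label{curv}
\langle\cE,\cY-\cX\rangle\le\tfrac14\|\cY-\cX\|_F^2\qquad\mbox{for all }\cY\in\Sigma_R .
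\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{pen}(c) and \eqref{sing} to the terms of \eqref{cvx} with $\bG_\ell$ good and
$p\le q\le p+2$. The other terms are nonnegative. With \eqref{weight} we obtain
\[ \Jc(\cX+\Delta)\ge\tfrac12\|\cE\|_F^2+\tfrac14\|\Delta\|_F^2-\langle\cE,\Delta\rangle
+\Gamma^{-3}w\sum_\ell\nu_{\bG_\ell}(\Delta). \]
On the event of Lemma~\ref{sample}, the last term is at least $\mu|\Delta|$ for a suitable $\mu$.
Since $\langle\cE,\Delta\rangle\le\mu|\Delta|$, this proves \eqref{growth}.

For $\cY=\cX+\Delta\in\Sigma_R$, the left side of \eqref{growth} is $\frac12\|\cE-\Delta\|_F^2$, and
\eqref{curv} follows by expansion. That inequality does not involve the random matrices, and we have
derived it on an event of positive probability. It therefore holds unconditionally.
\end{proof}

Let $H$ be the space of triples $h=(\dot\bA,\dot\bB,\dot\bC)$ with $\dot{\mb b}_r\perp\mb b_r$ and
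$\dot{\mb c}_r\perp\mb c_r$ for all $r$. We equip it with the Frobenius norm.

\begin{lemma}\label{chart}
At a $(\Gamma,1/10)$-admissible triple, $\|h\|_F\lesssim\|d(h)\|_F$ for all $h\in H$.
\end{lemma}
\begin{proof}
By Markov's inequality there is a good $\bG$ with $\|\bG\bullet d(h)\|_F^2\le2m\|d(h)\|_F^2$. For
$h\in H$ and diagonal $\bS$ we have $\|\dot\bB\|_F\le\|\dot\bB-\bB\bS\|_F$, and likewise for
$\dot\bC$. Proposition~\ref{unique} in the Frobenius norm thus gives
$\|\dot\bB\|_F+\|\dot\bC\|_F\lesssim\|d(h)\|_F$.

Next let $\bS={\rm diag}(s_r)$, and let $\mb e\in\R^m$ be a unit vector. Apply
Proposition~\ref{unique} at $(\bG\bA,\bB,\bC)$ to the tangent tensor
$\sum_rs_r\,\mb e\circ\mb b_r\circ\mb c_r$. It gives
\[ \sum_rs_r^2\|\bG\ba_r\wedge\mb e\|^2\lesssim\|\bB\bS\bC^T\|_F^2 . \]
Summing over an orthonormal basis of vectors $\mb e$, we get $\|\bS\|_F\lesssim\|\bB\bS\bC^T\|_F$.
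We use this on each slice of $\cp{\dot\bA,\bB,\bC}$ and obtain
\[ \|\dot\bA\|_F\lesssim\|\cp{\dot\bA,\bB,\bC}\|_F
\le\|d(h)\|_F+\Gamma^2(\|\dot\bB\|_F+\|\dot\bC\|_F)\lesssim\|d(h)\|_F.\qedhere \]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $c_0$, and for each $m\ge10$ a constant $c_m$, such that the following
holds. Let $\cX_0=\cp{\bA_0,\bB_0,\bC_0}$ with a $(\Gamma,1/20)$-admissible triple, and let $\Pi$ be
the tangent projector at this triple. Let $\cT=\cX_0+\cE$, where
\begin{equation}\label{noise}
\eta:=\|\cE\|_\circ+\|\Pi\cE\|_F\le\frac1{c_m(\Gamma\log\bar n)^{c_0}} .
\end{equation}
\begin{enumerate}
\item[(i)] There is a unique tensor $\cX_*\in\Sigma_R$ nearest to $\cT$. It has rank $R$, and
$\|\cX_*-\cX_0\|_F\le4\eta$. In particular, $\JJ$ and $\Jr$ attain their infima.
\item[(ii)] If $N\ge c_mIJK\log(\bar n\Gamma)$, then, with probability at least $1-2e^{-IJK}$ over
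$\bG_1,\dots,\bG_N$, the unique minimizer of $\Jc$ is $\cX_*$, and
\[ \min_{\bB,\bC}\ \frac12\sum_i\lambda_i\,{\rm dist}\big(\bar\bV_i,\KR(\bB,\bC)\big)^2
=\min_{\cX}\Jc(\cX)=\tfrac12\|\cT-\cX_*\|_F^2 . \]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $H$ and $d$ at the given triple, and let $L\ge1$ be the factor in Lemma~\ref{chart}. For
$h\in H$ put $\cX_h=\cp{\bA_0+\dot\bA,\bB_0+\dot\bB,\bC_0+\dot\bC}$. If $\|h\|_F\le1$, expansion gives
$\|\cX_h-\cX_0-d(h)\|_F\le4\Gamma\|h\|_F^2$. Hence
\begin{equation}\label{bilip}
\|h\|_F\le2L\|\cX_h-\cX_0\|_F\qquad\mbox{for }\|h\|_F\le r_0:=\frac1{100\sqrt m\,L\Gamma^2}.
\end{equation}

Choose $h_*$ minimizing $\|\cT-\cX_h\|_F$ on this closed ball, and put $\cX_*=\cX_{h_*}$ and
$\Delta=\cX_*-\cX_0$. Comparison with $h=0$ gives $\|\Delta\|_F^2\le2\langle\cE,\Delta\rangle$. The
tensor $\cE-\Pi\cE$ is normal and satisfies $\|\cE-\Pi\cE\|_\circ\le\eta$. For suitable constants in
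\eqref{noise}, inequality \eqref{curv} applies to it. Thus
\[ \|\Delta\|_F^2\le2\eta\|\Delta\|_F+\tfrac12\|\Delta\|_F^2, \]
so $\|\Delta\|_F\le4\eta$. By \eqref{bilip} and \eqref{noise}, $\|h_*\|_F\le8L\eta<r_0$.

The columns of $\bB_0$ and $\bC_0$ are nonzero by \eqref{R2}. Every triple close to
$(\bA_0,\bB_0,\bC_0)+h_*$ can therefore be moved into $(\bA_0,\bB_0,\bC_0)+H$ by a small rescaling of
its columns that leaves the tensor unchanged. Since $h_*$ is interior to the ball, we have found a
local minimizer of $\JJ$. Its residual $\cT-\cX_*$ is normal at the new triple, and
$\|\cT-\cX_*\|_\circ\le5\eta$.

We claim that the new triple is $(2\Gamma,1/10)$-admissible. Let $\dot\bA$ be the first component of
$h_*$. By Markov's inequality, with probability at least $19/20$,
\[ \|\bG\dot\bA\|_F\le u:=\sqrt{20m}\,r_0\le\frac1{20\Gamma^2}. \]
Suppose that this holds and that $\bG$ is good for the old triple. Then the vectors $\bG\ba_r$ and
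the operators $\cD,\bB,\bC$ change by at most $u$ in norm, and the products
$\bG\ba_r\wedge\bG\ba_s$ change by at most $3\Gamma u$. The same is true for $\bG'$. Hence
\eqref{R1} and \eqref{R2} persist with $2\Gamma$, which proves the claim.

The tensor $\cX_*$ was chosen without reference to $\bG_1,\dots,\bG_N$. After enlarging the constants
in \eqref{noise}, we may apply Proposition~\ref{post} at the new triple. Inequality \eqref{curv} gives
\[ \|\cT-\cY\|_F^2\ge\|\cT-\cX_*\|_F^2+\tfrac12\|\cY-\cX_*\|_F^2\qquad(\cY\in\Sigma_R). \]
The rank of $\cX_*$ is $R$ by \eqref{kos} and \eqref{sing}. This proves (i). Part (ii) follows from
\eqref{growth}, Proposition~\ref{lower} and the equality in \eqref{kn}.
\end{proof}

\begin{remark}\rm
The theorem covers deterministic factors in the classical setting $R\le\min\{J,K\}$. Suppose that
$\bB$ and $\bC$ have full column rank with singular values in $[1/\kappa,\kappa]$, that $\|\ba_r\|=1$,
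and that $\|\ba_r\wedge\ba_s\|\ge\theta$ for $r\ne s$, where $0<\theta\le1$. Then \eqref{R2} holds for
every $\bG$ once $\Gamma\ge\kappa$. The distance from $\bG'\ba_s$ to the line through $\bG'\ba_r$ is
distributed as $\|\ba_r\wedge\ba_s\|$ times the length of a standard Gaussian vector in $\R^{m-2}$.
By (F1), (F4) and a union bound, the triple is $(\Gamma,1/20)$-admissible with
$\Gamma=c_m\kappa\theta^{-1}R^{4/(m-2)}$.
\end{remark}

\begin{remark}\rm
In exact arithmetic, the factors $(\bA,\bB,\bC)$ of $\cX_*$ can be found by linear algebra. Take a
good $\bG$, and let $M_q$ be the range of $\bK_q(\bG\bullet\cX_*)$. Solve the linear system for all
pairs of endomorphisms $S_p$ of $M_p$ and $S_{p+1}$ of $M_{p+1}$ with $\rho S_p=S_{p+1}\rho$. By
\eqref{inv}, $\bB$ identifies the range of $\bK_q(\cD)$ with $M_q$, where
$\cD={\rm diag}(\bG\ba_r)$. Under this identification, Lemma~\ref{lift}(a) gives $S_p\cD=\bK_p(\cF)$
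with $\cF\cD=\cD\cF=0$. So $\cF=\bS\cD$ for a diagonal matrix $\bS$, and every diagonal $\bS$ occurs.
The spectral projectors of a generic solution $S_p$ therefore split $\bK_p(\bG\bullet\cX_*)$ into the
terms $\bK_p(\bG\ba_r\circ\mb b_r\circ\mb c_r)$. These determine $\bB$ and $\bC$ up to scaling and
permutation, and $\bA$ follows from a linear least squares problem.
\end{remark}

\section{Overcomplete tensors with random factors}

It remains to verify \eqref{R2} when $R$ exceeds the dimensions. We adapt the net argument for the
smallest singular value of a rectangular random matrix \cite{LPRT}.

\begin{lemma}\label{rmt}
Fix an integer $D$ and $0<\zeta<1$. Let $R\le2n$, and let $F_1,\dots,F_R$ be subspaces of $\R^D$ whose
orthogonal projectors satisfy $\|\sum_r\bP_r\|\le(1-\zeta)n$. Let $\bB\in\R^{n\times R}$ have
independent $N(0,1/n)$ entries. There is a constant $c=c(D,\zeta)>0$ such that, with probability
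tending to one as $n\to\infty$, uniformly in $R$ and the subspaces,
\[ \|\bY\bB^T\|_F\ge c\|\bY\|_F\qquad\mbox{for all }\bY=[\by_1\dots\by_R]\mbox{ with }\by_r\in F_r . \]
\end{lemma}
\begin{proof}
By (F1), $\|\bB\|\le3$ with probability tending to one. We choose constants
$D^{-1/2}=t_1>t_2>\dots>t_{D+1}>0$ successively. If $\|\bY\|_F=1$, then $\sigma_1(\bY)\ge t_1$ and
$\sigma_{D+1}(\bY)=0$. Hence there is a $k\le D$ with $\sigma_k(\bY)\ge t_k$ and
$\sigma_{k+1}(\bY)<t_{k+1}$. Let $Y_k$ be the set of such matrices, and write $t=t_{k+1}$.

Take a $t$-net, in the spectral norm, of the orthogonal projectors of rank $k$ on $\R^D$. Its
cardinality $n_t$ does not depend on $n$. Each $\bY\in Y_k$ satisfies
$\|(\mb I-\mb Q)\bY\|_F\le2\sqrt D\,t$ for some $\mb Q$ in this net. Let $F_r'\subset F_r$ be spanned
by the eigenvectors of $\bP_r\mb Q\bP_r$ with eigenvalue at least $1-\zeta/2$. Then
\[ \sum_r\dim F_r'\le\frac{\sum_r{\rm Tr}\,\bP_r\mb Q}{1-\zeta/2}\le(1-\zeta/2)kn . \]
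For $\by\in F_r$ we have $\|(\mb I-\mb Q)\by\|^2\ge\frac\zeta2\,{\rm dist}(\by,F_r')^2$. So $\bY$ lies
within $2\sqrt{2D/\zeta}\,t$ of the unit ball of $\bigoplus_rF_r'$. By (F5), $Y_k$ contains a
$c_1t$-net of at most $n_t(3/t)^{(1-\zeta/2)kn}$ points, where $c_1$ depends only on $D$ and $\zeta$.

For fixed $\bY\in Y_k$, the norm $\|\bY\bB^T\|_F$ is at least $t_k/\sqrt n$ times the length of a
standard Gaussian vector in $\R^{kn}$. By (F4), the probability that $\|\bY\bB^T\|_F\le4c_1t$ at some
point of the net is at most
\[ n_t\big(12\sqrt e\,c_1t^{\zeta/2}/t_k\big)^{kn}. \]
Choose $t<t_k$ so small that the bracket is at most $1/2$. Outside this event, $\|\bB\|\le3$ gives
$\|\bY\bB^T\|_F\ge c_1t$ on all of $Y_k$. A union bound over $k$ finishes the proof.
\end{proof}

\begin{theorem}\label{random}
For all $\varepsilon,\delta\in(0,1)$ there are constants $m$ and $c$ with the following property. Let
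$I=J=K=n$, $R\le(2-\varepsilon)n$ and $N=\lceil cn^3\log n\rceil$. Let $\bA_0,\bB_0,\bC_0$ have
independent $N(0,1/n)$ entries. With probability tending to one as $n\to\infty$, these factors are
such that conclusions (i) and (ii) of Theorem~\ref{main} hold for every tensor
\[ \cT=\cp{\bA_0,\bB_0,\bC_0}+\cE\qquad\mbox{with}\qquad\|\cE\|_\circ+\|\Pi\cE\|_F\le n^{-\delta}. \]
\end{theorem}
\begin{proof}
Choose $m\ge1+25/\varepsilon$ with $7c_0/(m-2)<\delta$, and put $\Gamma=n^{7/(m-2)}$. For large $n$
the right side of \eqref{noise} exceeds $n^{-\delta}$. By (F1), the three factor matrices have norm at
most $3$ with probability tending to one. We show that $\bG$ is good with probability tending to one,
jointly over $\bG$ and the factors. Markov's inequality then gives $(\Gamma,1/20)$-admissibility with
probability tending to one, and Theorem~\ref{main} applies.

We treat $\bG$ and $\bG'$ together. Write $\bG$ for either matrix and $k\in\{m-1,m\}$ for its number
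of rows. Conditionally on $\bG$, we have $\bG\ba_r=(\bG\bG^T/n)^{1/2}\mb z_r$ with independent standard
Gaussian vectors $\mb z_r\in\R^k$. Moreover, $\bG\bG^T/n\to\mb I$ in probability.

Put $t=n^{-3/(m-2)}$. By (F1), (F4) and a union bound over at most $4n^2$ pairs, with probability
tending to one,
\[ t\le\|\mb z_r\|\le\log n,\qquad{\rm dist}(\mb z_s,\R\mb z_r)\ge t\quad(r\ne s). \]
Then $\|\mb z_r\wedge\mb z_s\|\ge t^2$, and \eqref{R1} holds for large $n$.

Now let $|q-k/2|\le3$, and let $\bP(\mb z)$ be the orthogonal projector onto the kernel of
$\by\mapsto\mb z\wedge\by$ in $\Lambda^q\R^k$. It is the composition of contraction and wedge
multiplication by $\mb z/\|\mb z\|$. It is thus quadratic in this unit vector, and
\[ \mathbb E\,\bP(\mb z_r)=\frac1k\sum_{i=1}^k\bP(\mb e_i)=\frac qk\,\mb I . \]
The difference $\bP(\bG\ba_r)-\bP(\mb z_r)$ tends to zero in probability, uniformly in $r$. By
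Chebyshev's inequality, with probability tending to one,
\[ \frac1n\Big\|\sum_r\bP(\bG\ba_r)\Big\|\le(2-\varepsilon)\Big(\frac12+\frac3k\Big)+o(1)
\le1-\frac\varepsilon4 . \]
Since $\bB_0$ is independent of $\bG\bA_0$, Lemma~\ref{rmt} gives $\|\bB_0\by'\|\ge c'\|\by'\|$ for all
$\by'\in\ker\cD$, with $c'>0$ independent of $n$. Decompose an arbitrary $\by$ as $\by'+\by''$, with
$\by'\in\ker\cD$ and $\by''\perp\ker\cD$. Then
\[ \|\cD\by\|\ge\tfrac t2\|\by''\|,\qquad\|\bB_0\by\|\ge c'\|\by'\|-3\|\by''\| . \]
As $t\Gamma\to\infty$, the first inequality in \eqref{R2} follows for large $n$. The kernel of $\cD^*$
is described by the projectors $\mb I-\bP(\bG\ba_r)$, and $1-q/k\le1/2+3/k$. So the same argument with
$\bC_0$ proves the second inequality.
\end{proof}

\begin{corollary}
In Theorem~\ref{random}, the condition on $\cE$ holds whenever $\|\cE\|_F\le n^{-\delta}/2$. It also
holds with probability tending to one if $\cE$ is independent of the factors and has independent
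$N(0,\sigma^2)$ entries with $\sigma\le n^{-1-\delta}/5$.
\end{corollary}
\begin{proof}
The first claim is immediate. For the second, (F1) gives $\|\cE\|_\circ\le2\sigma n$ with probability
tending to one. The tangent space has dimension at most $3nR\le6n^2$, so likewise
$\|\Pi\cE\|_F\le3\sigma n$.
\end{proof}

At the largest permitted $\sigma$, the Gaussian noise has Frobenius norm about $n^{1/2-\delta}/5$,
while each rank-one term has norm about one. For $n\le R\le(2-\varepsilon)n$, the lower bound in
\eqref{kn} is zero on these tensors, and $\min\Jc$ is, with high probability, the exact minimum of $\Jr$.

\begin{remark}\rm
The range of ranks is asymptotically the largest possible for this relaxation. If $J=K=n$, then
\[ {\rm rank}\,\bK_q(\bG\bullet\cX)\le n\min\Big\{\binom mq,\binom m{q+1}\Big\}<2nd_q \]
for every $\cX$. For $R\ge2n$, all penalties in \eqref{cvx} therefore vanish. Outside the hypotheses
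of Theorem~\ref{main} we do not claim that $\min\Jc$ dominates the bound in \eqref{kn}, but the larger
of the two is always a valid lower bound.
\end{remark}

\end{document}
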